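# Certifying All Sampled Boxes at Once in Chance Constrained Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—Margellos, Goulart and Lygeros showed that a chance constraint can be enforced, without convexity, by making the decision robust over the bounding box of $N$ independent samples. We extend their guarantee simultaneously to all boxes with $n$ faces of fixed orientation that leave out at most $r$ samples. The box may therefore be optimized together with the decision. For violation levels $\epsilon<1/n$ we determine the exact worst-case failure probability, which is attained by a distribution on the coordinate axes. For every $\epsilon>r/N$ we give a closed-form bound without the combinatorial factor of sampling-and-discarding theory. Its leading constant is optimal for large $n$ and small $\epsilon$. If each constraint depends on the uncertainty through one scalar quantity, in a quasi-convex and lower semicontinuous way, a global solution of the sampled problem is also no more costly than the chance constrained optimum at a prescribed level $\epsilon'<\epsilon$. This takes $O((n+\ln(1/\beta))/(\sqrt\epsilon-\sqrt{\epsilon'})^2)$ samples at confidence $1-\beta$. For $n\ge2$, $\epsilon\le1/16$ and $\beta\le1/8$, no algorithm can improve this order.**

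***Index Terms*—Chance constrained optimization, robust optimization, sampling and discarding, scenario approach, stochastic orders.**

## I. Introduction

Margellos, Goulart and Lygeros [1] combined robust optimization [2], [3] with the scenario approach [4], [5]. They enclose samples of the uncertainty in a box and solve a robust problem over that box. Every feasible solution then satisfies the chance constraint with high confidence. No convexity in the decision is needed, and the sample size depends on the number of faces of the box instead of the number of decision variables.

Later work exploited similar structure in convex programs [6] and in non-convex programs with additive uncertainty [7]. Hong, Huang and Lam [8] obtained feasibility with a dimension-free sample size by calibrating the size of the set on separate data.

These feasibility guarantees do not control the cost. The bounding box adapts to the most extreme samples, and it only grows as data are added. The remedy suggested in [1, Sec. V-B] is to discard the samples whose removal improves the cost most, and to invoke the bounds of [9], [10]. Those bounds carry a combinatorial factor. The factor disappears for a prescribed cascade of removals [11], [12], but applied to a box this cascade does not look at the cost. Optimal and sequential removals in LP-type problems are treated in [13]. To our knowledge, the price of choosing the box freely has not been determined.

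We determine it here. Let the samples be independent and identically distributed, and let the orientations of the $n$ faces be fixed in advance. Consider the event that *some* box leaves out at most $r$ of the $N$ samples and more than $\epsilon$ of the probability mass.

1. For $\epsilon<1/n$, this event is most likely under one explicit distribution. The worst case is realized by the optimal solution of a sampled linear program, and for $r=0$ it reduces to the guarantee of [1] (Theorem 2).
2. For all $\epsilon>r/N$, the probability of the event is at most twice the probability that a Gamma$(n,1)$ variable exceeds $N\epsilon-r-r\ln(N\epsilon/r)$ (Theorem 2). The resulting sample size has the optimal leading constant as $n\to\infty$, for small $\epsilon$ and a fixed ratio $r/(N\epsilon)$ (Proposition 1).
3. A companion inequality bounds the cost of a global solution. The benchmark is the best box in general, and the true chance constrained optimum for structured constraints (Proposition 2). In the latter case the sample size is optimal up to an absolute constant among all algorithms, for $n\ge2$, $\epsilon\le1/16$ and $\beta\le1/8$ (Proposition 3).

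The proof compares an arbitrary distribution with one under which no sample can cross two faces. Several ingredients are classical. Splitting the exterior of a box face by face goes back to Wald [14]. Orthant orders are known to be preserved under convolution [15], and have been used for Slepian-type inequalities [16]. The new step is Lemma 1, which connects these two ideas.

Section II states the problem and the known bounds. Sections III and IV treat unstructured and structured constraints. Section V gives explicit sample sizes and comparisons, and Section VI concludes.

## II. Problem Description

Let $(\Delta,\mathcal D,\mathbb P)$ be a probability space and let $\mathcal X\subseteq\mathbb R^{n_x}$ be any set. Let $J:\mathcal X\to\mathbb R$ and $g_j:\mathcal X\times\Delta\to\mathbb R$, $j=1,\dots,n_m$, with each $g_j(x,\cdot)$ measurable. We study

$$\min_{x\in\mathcal X}\ J(x)\quad\text{subject to:}\quad \widetilde V(x):=\mathbb P\Big(\max_j g_j(x,\delta)>0\Big)\le\epsilon. \tag{$\mathcal P_1$}$$

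We write $\mathcal X_\epsilon$ for its feasible set and $J^*(\epsilon)$ for the infimum of $J$ over $\mathcal X_\epsilon$. The measure $\mathbb P$ is unknown, and we observe independent samples $\delta^{(1)},\dots,\delta^{(N)}$ from it.

The main result of [1], in the form that needs the fewest samples, is the following.

*Theorem 1 ([1, Prop. 1 and Sec. V-A]):* Let $\Delta\subseteq\mathbb R^{n_\delta}$, let $n=2n_\delta$, and let $B^*$ be the smallest axis-parallel box containing the samples. Suppose that

$$\sum_{k=0}^{n-1}\binom Nk\epsilon^k(1-\epsilon)^{N-k}\le\beta. \tag{1}$$

Then, with probability at least $1-\beta$, every $x\in\mathcal X$ that satisfies the constraints for all $\delta\in B^*\cap\Delta$ belongs to $\mathcal X_\epsilon$.

When $r$ samples are discarded and are violated by the resulting box, [1] replaces (1) by the condition of [9], [10],

$$\binom{r+n-1}{r}\sum_{k=0}^{r+n-1}\binom Nk\epsilon^k(1-\epsilon)^{N-k}\le\beta. \tag{2}$$

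Our bounds are expressed through the functions

$$D(u,v)=v-u+u\ln\frac uv,\qquad Q_n(z)=e^{-z}\sum_{k=0}^{n-1}\frac{z^k}{k!},$$

where $u\ge0$, $v>0$, $z\geq0$ and $D(0,v)=v$. The function $D$ is nonnegative. On $u\le v$ it decreases in $u$ and increases in $v$. The value $Q_n(z)$ is the probability that a sum of $n$ independent unit exponential variables exceeds $z$.

## III. Method 1: Unstructured Constraints

### A. Formulation

Fix measurable *scores* $s_1,\dots,s_n:\Delta\to\mathbb R$ before sampling. For $\tau\in[-\infty,\infty]^n$, define the *box*

$$B(\tau)=\{\delta\in\Delta: s_j(\delta)\le\tau_j,\ j=1,\dots,n\}.$$

The $2n_\delta$ scores $\pm\delta_i$ give the boxes of [1]. Other choices give, for example, polytopes with prescribed normals. Let

$$V(\tau)=\mathbb P(\delta\notin B(\tau)),\qquad R(\tau)=\#\{k\le N:\delta^{(k)}\notin B(\tau)\}.$$

For an integer $r\ge0$, we treat the box as a decision variable:

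$$\begin{aligned}&\min_{x\in\mathcal X,\ \tau}\ J(x)\\ &\text{subject to:}\quad \max_j g_j(x,\delta)\le0\ \text{ for all }\delta\in B(\tau),\qquad R(\tau)\le r.\end{aligned}\tag{$\mathcal P_2$}$$

Let $\mathcal X_N$ be the set of $x$ that are feasible for $\mathcal P_2$ with some $\tau$. Every feasible pair satisfies $\widetilde V(x)\le V(\tau)$. Hence $\mathcal X_N\subseteq\mathcal X_\epsilon$, for all choices of $\mathcal X$, $J$ and $g_j$ at once, outside an event of probability

$$F(\mathbb P):=\mathbb P^N\big(\exists\tau:\ R(\tau)\le r,\ V(\tau)>\epsilon\big). \tag{3}$$

We call $\mathbb P_\star$ a *star distribution* if, under it, $\delta$ lies on an *arm* $j$ chosen uniformly from $\{1,\dots,n\}$, the score $s_j(\delta)$ is uniform on $(0,1)$ given the arm, and all other scores are nonpositive. For the scores $\pm\delta_i$, an example is the uniform distribution on the union of the segments $[-e_i,e_i]$, where $e_i$ are the unit vectors.

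Give a point on arm $j$ the *position* $u=(1-s_j(\delta))/n\in(0,1/n)$. For $a\in[0,1/n]^n$, let $C(a)$ be the set of points whose arm $j$ and position $u$ satisfy $u<a_j$. Up to a null set, $C(a)$ is the complement of the box with $\tau_j=1-na_j$. Moreover, $\mathbb P_\star(C(a))=\sum_ja_j$.

Let $U_{j,k}$ be the $k$th smallest sampled position on arm $j$, or $1/n$ if that arm has fewer than $k$ samples. The largest value of $V(\tau)$ over $\tau\in[0,1]^n$ with $R(\tau)\le r$ is then

$$T^\star=\max_{r_1+\dots+r_n\le r}\ \sum_{j=1}^nU_{j,r_j+1}, \tag{4}$$

where the $r_j$ are nonnegative integers.

We also need a Poisson version of (4). Let $\Pi_1,\dots,\Pi_n$ be independent unit-rate Poisson processes, let $\Gamma_{j,k}$ be the $k$th arrival time of $\Pi_j$, and set

$$T_{n,r}=\max_{r_1+\dots+r_n\le r}\ \sum_{j=1}^n\Gamma_{j,r_j+1}.$$

The symbol $\Pr$ denotes probability for these auxiliary variables.

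### B. Comparison With the Star Distribution

Return to an arbitrary $\mathbb P$, and define

$$H_j(\tau)=\{s_j>\tau_j\},\qquad A_j(\tau)=\bigcup_{i\le j}H_i(\tau),\qquad a_j(\tau)=\mathbb P\big(H_j(\tau)\setminus A_{j-1}(\tau)\big),$$

with $A_0(\tau)=\emptyset$. Then $A(\tau):=A_n(\tau)$ is the complement of $B(\tau)$, and $V(\tau)=\sum_ja_j(\tau)$.

*Lemma 1:* For every finite nonempty set $K$ of vectors $\tau$,

$$\mathbb P\Big(\bigcap_{\tau\in K}A(\tau)\Big)\ge\sum_{j=1}^n\min_{\tau\in K}a_j(\tau),\qquad \mathbb P\Big(\bigcup_{\tau\in K}A(\tau)\Big)\le\sum_{j=1}^n\max_{\tau\in K}a_j(\tau).$$

*Proof:* The sets $I_j=\bigcap_{\tau\in K}A_j(\tau)$ increase with $j$. Fix $j$, and let $\sigma\in K$ have the largest $j$th coordinate. Then $H_j(\sigma)\subseteq H_j(\tau)$ for all $\tau\in K$, so $H_j(\sigma)\subseteq I_j$. Also $I_{j-1}\subseteq A_{j-1}(\sigma)$. Therefore

$$I_j\setminus I_{j-1}\supseteq H_j(\sigma)\setminus A_{j-1}(\sigma),$$

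and $\mathbb P(I_j)-\mathbb P(I_{j-1})\ge a_j(\sigma)\ge\min_{\tau\in K}a_j(\tau)$. Summing over $j$ gives the first inequality.

Next let $O_j=\bigcup_{\tau\in K}A_j(\tau)$, and let $\sigma\in K$ have the smallest $j$th coordinate. Then $O_j=O_{j-1}\cup H_j(\sigma)$ and $O_{j-1}\supseteq A_{j-1}(\sigma)$. Hence $\mathbb P(O_j)-\mathbb P(O_{j-1})\le a_j(\sigma)$. Summing gives the second inequality. □

For the sets $C(a)$ under a star distribution, the analogous relations are equalities. The next lemma transfers such comparisons from one sample to many. It is standard [15], and we include the short proof. Vector inequalities are componentwise.

*Lemma 2:* Let $Y,Y'$ be random vectors in $\{0,1\}^m$ such that

$$\Pr(Y_l=1\ \forall l\in K)\ge\Pr(Y'_l=1\ \forall l\in K)\quad\text{for all }K\subseteq\{1,\dots,m\}.$$

Let $S_M$ and $S'_M$ be sums of $M$ independent copies of $Y$ and of $Y'$. Then $\Pr(S_M\ge c)\ge\Pr(S'_M\ge c)$ for all $c\in\mathbb R^m$.

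*Proof:* For fixed $w$, the set $\{y\in\{0,1\}^m:y+w\ge c\}$ is either empty or of the form $\{y:y_l=1\ \forall l\in K\}$. Thus $\Pr(Y+w\ge c)\ge\Pr(Y'+w\ge c)$. Replace the summands one at a time, conditioning on the sum $w$ of the others. □

*Lemma 3:* Let $\Pi$ be a unit-rate Poisson process with arrival times $\Gamma_k$. Let $\eta>0$ and $\theta=1-e^{-\eta}$. Then

$$W:=\sup_{t\ge0}\big(\theta t-\eta\Pi(t)\big)=\max_{k\ge0}\big(\theta\Gamma_{k+1}-\eta k\big)$$

is a unit exponential variable. The variable $W':=\sup_{t\ge0}\big(\eta\Pi(t)-(e^\eta-1)t\big)$ satisfies $\Pr(W'>z)\le e^{-z}$ for $z\ge0$.

*Proof:* The exponentials of both processes are martingales that start at one. The maximal inequality for nonnegative martingales gives the claim for $W'$.

The first process has no upward jumps, and it tends to $-\infty$ because $\theta<\eta$. Stop it when it first passes above $z$, at which time it equals $z$. The stopped martingale is bounded by $e^z$, so $1=e^z\Pr(W>z)$. The second expression for $W$ follows by taking the supremum between consecutive arrivals. □

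We can now prove the main result.

*Theorem 2:* Let $\mathbb P$ and the scores be arbitrary, let $N\ge1$ and $r\ge0$ be integers, and let $\epsilon\in(0,1)$.

1) If $\epsilon<1/n$, then

$$F(\mathbb P)\le F(\mathbb P_\star)=\mathbb P_\star^N(T^\star>\epsilon). \tag{5}$$

2) If $r<N\epsilon$, then

$$F(\mathbb P)\le2\Pr(T_{n,r}>N\epsilon)\le2\,Q_n\big(D(r,N\epsilon)\big). \tag{6}$$

3) For all $\eta>0$ and $z\ge0$,

$$\mathbb P^N\big(\exists\tau:\ (1-e^{-\eta})NV(\tau)-\eta R(\tau)>z\big)\le2Q_n(z), \tag{7}$$

$$\mathbb P^N\big(\exists\tau:\ \eta R(\tau)-(e^{\eta}-1)NV(\tau)>z\big)\le2Q_n(z). \tag{8}$$

In particular, suppose that an applicable bound in (5) or (6) is at most $\beta$. Then, with probability at least $1-\beta$, every feasible solution of $\mathcal P_2$ is feasible for $\mathcal P_1$.

*Proof:* We first reduce to finitely many boxes. Given $\tau$, approximate its finite coordinates from above by rationals, and its infinite coordinates by rationals tending to them. The indicators of the boxes converge pointwise. Hence $V$ converges, and $R$ is eventually equal to $R(\tau)$. The events in (3), (7) and (8) are therefore unchanged if $\tau$ ranges over $\mathbb Q^n$. They are measurable, and it suffices to bound them for an arbitrary finite family $\tau^1,\dots,\tau^m$.

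*Part 1.* We may assume that $V(\tau^l)>\epsilon$ for every $l$. Put $\bar a^l=\epsilon\,a(\tau^l)/V(\tau^l)$. Then $\bar a^l\le a(\tau^l)$ and $\sum_j\bar a^l_j=\epsilon$, so $\bar a^l\in[0,1/n]^n$. By Lemma 1, for every nonempty index set $K$,

$$\mathbb P\Big(\bigcap_{l\in K}A(\tau^l)\Big)\ge\sum_j\min_{l\in K}\bar a^l_j=\mathbb P_\star\Big(\bigcap_{l\in K}C(\bar a^l)\Big).$$

Apply Lemma 2 to the indicators of these sets, with $M=N$ and $c_l=r+1$, and take complements:

$$\begin{aligned}\mathbb P^N\big(\exists l:R(\tau^l)\le r\big)&\le\mathbb P_\star^N\big(\exists l:C(\bar a^l)\text{ contains at most }r\text{ samples}\big)\\&\le\mathbb P_\star^N(T^\star\ge\epsilon).\end{aligned}$$

If $T^\star=\epsilon<1/n$, then $\epsilon$ is the sum of the positions of $n$ distinct samples, which has probability zero. Thus $F(\mathbb P)\le\mathbb P_\star^N(T^\star>\epsilon)$ for every $\mathbb P$, including $\mathbb P_\star$. The meaning of $T^\star$ in (4) gives the reverse inequality for $\mathbb P_\star$.

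*A Poisson comparison.* Put $S(\tau)=\sum_j\Pi_j(Na_j(\tau))$. We claim that, for all real $c_1,\dots,c_m$,

$$\mathbb P^N\big(\exists l:R(\tau^l)<c_l\big)\le2\Pr\big(\exists l:S(\tau^l)<c_l\big), \tag{9}$$

and that the same holds with $>$ in place of $<$ on both sides.

Consider two kinds of trial.

- The first produces a fresh sample from $\mathbb P$ with probability $1/n$, and nothing otherwise. Let $Y_l$ indicate that a sample is produced and lies in $A(\tau^l)$.
- The second draws $j$ uniformly from $\{1,\dots,n\}$ and, independently, $u$ uniformly from $(0,1)$. Let $Y'_l$ indicate that $u\le a_j(\tau^l)$.

The two inequalities of Lemma 1, divided by $n$, are the hypothesis of Lemma 2 for $(Y,Y')$ and for $(\mathbf 1-Y,\mathbf 1-Y')$, respectively.

Run $M$ trials of each kind, where $M$ is Poisson with mean $nN$, and apply Lemma 2 conditionally on $M$. The first kind produces a Poisson number $\nu$ of samples, with mean $N$. Its sums are $R_\nu(\tau^l)$, the counts based on the first $\nu$ terms of an independent sequence $\delta^{(1)},\delta^{(2)},\dots$ The sums for the second kind have the joint law of $(S(\tau^l))_l$. Hence

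$$\Pr\big(\exists l:R_\nu(\tau^l)<c_l\big)\le\Pr\big(\exists l:S(\tau^l)<c_l\big),$$

and likewise with $>$.

We have $R_\nu\le R$ when $\nu\le N$, and $R_\nu\ge R$ when $\nu\ge N$. Both events are independent of the sequence. Each has probability at least $1/2$, because a Poisson variable with integer mean $N$ has median $N$ [17]. This proves the claim.

*Part 3.* Let $\theta=1-e^{-\eta}$, and use (9) with $c_l=(\theta NV(\tau^l)-z)/\eta$. Let $W_j$ be the variable of Lemma 3 for $\Pi_j$. If $S(\tau^l)<c_l$, then

$$z<\sum_j\big(\theta Na_j(\tau^l)-\eta\Pi_j(Na_j(\tau^l))\big)\le\sum_jW_j.$$

The $W_j$ are independent unit exponentials, so (7) follows.

For (8), use the version of (9) with $>$ and $c_l=((e^\eta-1)NV(\tau^l)+z)/\eta$. The same argument leads to $\sum_jW'_j>z$. The $W_j'$ are independent and stochastically dominated by unit exponentials, so this has probability at most $Q_n(z)$.

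*Part 2.* Assume again that $V(\tau^l)>\epsilon$ for every $l$, and use (9) with $c_l=r+1$. If $S(\tau^l)\le r$, put $r_j=\Pi_j(Na_j(\tau^l))$. Then $\sum_jr_j\le r$ and $\Gamma_{j,r_j+1}>Na_j(\tau^l)$, so $T_{n,r}>N\epsilon$. This gives the first inequality in (6).

For $r=0$, the variable $T_{n,0}$ is a sum of $n$ independent unit exponentials, and the second inequality is an equality. For $r\ge1$, Lemma 3 gives $\theta T_{n,r}-\eta r\le\sum_jW_j$. Choose $\eta=\ln(N\epsilon/r)$. Then $\theta N\epsilon-\eta r=D(r,N\epsilon)$, and the second inequality follows. □

Inequality (7) also allows the number of discarded samples to be chosen after seeing the data. Fix $\eta$ beforehand, and take $z$ with $2Q_n(z)\le\beta$. With probability at least $1-\beta$, every box satisfies

$$V(\tau)\le\frac{\eta R(\tau)+z}{N(1-e^{-\eta})}.$$

### C. Tightness of the Guarantee

The worst case in (5) is realized by an optimal decision. Consider the linear instance

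$$\mathcal X=[0,1]^n,\qquad J(x)=\sum_jx_j,\qquad g_j(x,\delta)=s_j(\delta)-x_j. \tag{10}$$

Here $x\in\mathcal X_N$ if and only if $R(x)\le r$. Under a star distribution, $\widetilde V(x)=1-J(x)/n$. Every optimal solution of $\mathcal P_2$ therefore has violation probability exactly $T^\star$. For $\epsilon<1/n$, no distribution-free guarantee that covers this instance can improve on (5).

For $r=0$ and $N\ge n$, the vector $(U_{1,1},\dots,U_{n,1})$ has density $\frac{N!}{(N-n)!}(1-\sum_ju_j)^{N-n}$ on $(0,1/n)^n$. Integrating over $\sum_ju_j\le\epsilon$ shows that (5) is exactly the left side of (1). For $r=0$ and $\epsilon\ge1/n$, condition (1) remains available, and (6) is its Poisson form with an extra factor two.

The closed form in (6) has the correct leading constant, also when $\epsilon$ is much larger than $1/n$. Define

$$h(\alpha)=D(\alpha,1)=1-\alpha+\alpha\ln\alpha.$$

*Proposition 1:* Fix $\alpha\in(0,1)$ and $\kappa>0$. Let $N=\lceil\kappa n/\epsilon\rceil$ and $r=\lfloor\alpha\epsilon N\rfloor$, and let $n\to\infty$.

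1) If $\kappa>1/h(\alpha)$, then $F(\mathbb P)\to0$, uniformly in $\mathbb P$, the scores and $\epsilon\in(0,1)$.

2) If $\kappa<1/h(\alpha)$, there is $\epsilon_0=\epsilon_0(\alpha,\kappa)>0$ such that $\mathbb P_\star^N(T^\star>\epsilon)\to1$, and hence $F(\mathbb P_\star)\to1$, uniformly in $\epsilon\le\epsilon_0$.

*Proof:* 1) We have $D(r,N\epsilon)\ge N\epsilon\,h(\alpha)\ge\kappa h(\alpha)n$. Apply (6) and the law of large numbers.

2) Choose $\alpha'\in(0,\alpha)$ with $\kappa<1/h(\alpha')$, and put $\eta_0=\ln(1/\alpha')$. For $c\in(0,1)$, let

$$\Phi(c)=\max_{k\ge0}(c\,\Gamma_{k+1}-k).$$

The map $c(\eta)=(1-e^{-\eta})/\eta$ takes $(0,\infty)$ onto $(0,1)$ and has derivative $-h(e^{-\eta})/\eta^2<0$. By Lemma 3, $\mathbb E\Phi(c(\eta))=1/\eta$. Thus $\mathbb E\Phi$ is differentiable, and its derivative at $c_0=c(\eta_0)$ is $1/h(\alpha')$.

Let $Z$ be the smallest maximizing $k$ at $c_0$, and let $G=\Gamma_{Z+1}$. Then $\Phi(c)\ge\Phi(c_0)+(c-c_0)G$ for all $c$. Taking $c>c_0$ shows that $G$ is integrable. Taking expectations and letting $c\to c_0$ from both sides gives

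$$\mathbb EG=\frac1{h(\alpha')},\qquad \mathbb EZ=c_0\,\mathbb EG-\frac1{\eta_0}=\frac{\alpha'}{h(\alpha')}.$$

Choose $\sigma\in(0,1)$ with $\kappa<\sigma/h(\alpha')<\kappa\alpha/\alpha'$. Then choose $L<\infty$ and $\xi>0$ so that

$$\sigma\,\mathbb E\big[G\mathbf 1_{\{G\le L\}}\big]>(1+\xi)\kappa,\qquad \sigma\,\mathbb EZ<\alpha\kappa. \tag{11}$$

Let $\epsilon_0=\min\{\kappa/L,1/2\}$ and $\lambda=(1+\xi)N$.

Take the first $\nu$ terms of a sequence of samples from $\mathbb P_\star$, where $\nu$ is an independent Poisson variable with mean $\lambda$. After multiplication by $\lambda$, the positions on the arms form independent unit-rate Poisson processes on $(0,\lambda/n)$. Extend them independently to the half-line, and let $(G_j,Z_j)$ be the corresponding copies of $(G,Z)$.

Put $a_j=G_j\mathbf 1_{\{G_j\le L\}}/\lambda$ for $j\le\sigma n$, and $a_j=0$ otherwise. Since $\lambda/n\ge\kappa/\epsilon\ge L$, we have $a\in[0,1/n]^n$. The set $C(a)$ contains at most $\sum_{j\le\sigma n}Z_j$ of the $\nu$ points.

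By (11) and the law of large numbers, the following hold with probability tending to one, uniformly in $\epsilon\le\epsilon_0$:

$$\sum_{j\le\sigma n}Z_j\le\alpha\kappa n-1\le r,\qquad \lambda\sum_ja_j>(1+\xi)(\kappa n+1)\ge\lambda\epsilon,\qquad \nu\ge N.$$

On this event, $C(a)$ has mass greater than $\epsilon$ and contains at most $r$ of the first $N$ samples. Hence $T^\star>\epsilon$. □

### D. Tractability

For fixed $\tau$, problem $\mathcal P_2$ is a robust problem over one box. With the scores $\pm\delta_i$, the vertex and duality reformulations of [1, Sec. III-B] apply unchanged.

The search over $\tau$ is combinatorial. For $r<N$, one may shrink the box to the samples it contains, so each $\tau_j$ can be restricted to the $r+1$ largest sampled values of $s_j$. We do not claim a polynomial-time method for this search.

The feasibility guarantee does not depend on solving the search. It covers the greedy rule of [1], local search, or a mixed-integer solver stopped early. The discarded samples need not violate the constraints.

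## IV. Method 2: Structured Constraints

### A. Formulation

Restricting attention to boxes costs nothing for the following class of problems.

*Assumption 1:* For every $x\in\mathcal X$, the set $\{\delta:\max_jg_j(x,\delta)\le0\}$ equals $B(\tau)$ for some $\tau$.

Suppose that $g_j(x,\delta)=\phi_j(x,q_j(\delta))$, where $q_j$ is scalar and measurable and $\phi_j(x,\cdot)$ is lower semicontinuous and quasi-convex. The sublevel sets of $\phi_j(x,\cdot)$ are closed intervals, so Assumption 1 holds with the $n=2n_m$ scores $\pm q_j$. If every $\phi_j(x,\cdot)$ is also nondecreasing, the $n=n_m$ scores $q_j$ suffice.

This covers the product form of [1, Assumption 4] and the additive form of [7], with arbitrary dependence on $x$. Under Assumption 1, $\mathcal P_2$ is the sample approximation of [18], in which at most $r$ samples may violate the constraints.

For general constraints, let $\mathcal X^{\rm box}_{\epsilon'}$ be the set of $x\in\mathcal X$ that satisfy the constraints throughout some box with $V(\tau)\le\epsilon'$.

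*Proposition 2:* Let $0<\epsilon'<\epsilon<1$ and $\beta\in(0,1)$, and take $z>0$ with $4Q_n(z)\le\beta$. Let

$$N\ge\frac{2z}{(\sqrt\epsilon-\sqrt{\epsilon'})^2},\qquad r=\Big\lfloor N\,\frac{\epsilon-\epsilon'}{\ln(\epsilon/\epsilon')}\Big\rfloor. \tag{12}$$

On one event of probability at least $1-\beta$, the following hold for all choices of $\mathcal X$, $J$ and $g_j$.

1) $\mathcal X^{\rm box}_{\epsilon'}\subseteq\mathcal X_N\subseteq\mathcal X_\epsilon$.

2) Under Assumption 1, $\mathcal X_{\epsilon'}\subseteq\mathcal X_N\subseteq\mathcal X_\epsilon$, and hence

$$J^*(\epsilon)\le\inf_{x\in\mathcal X_N}J(x)\le J^*(\epsilon').$$

*Proof:* Put $t=N\epsilon$, $t'=N\epsilon'$ and $\rho=(t-t')/\ln(t/t')$. Then $t'<\rho<t$ and $r=\lfloor\rho\rfloor$. The choice of $\rho$ makes $D(\rho,t)$ and $D(\rho,t')$ equal, so each equals their average:

$$D(\rho,t)=D(\rho,t')=\tfrac12\big(\sqrt t-\sqrt{t'}\big)^2+D\big(\rho,\sqrt{tt'}\big)\ge z.$$

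Use (7) with $\eta=\ln(t/\rho)$. A box with $R(\tau)\le\rho$ and $V(\tau)>\epsilon$ would satisfy

$$(1-e^{-\eta})NV(\tau)-\eta R(\tau)>D(\rho,t)\ge z.$$

Use (8) with $\eta=\ln(\rho/t')$. A box with $V(\tau)\le\epsilon'$ and $R(\tau)>\rho$ would satisfy

$$\eta R(\tau)-(e^\eta-1)NV(\tau)>D(\rho,t')\ge z.$$

Outside an event of probability at most $4Q_n(z)$, every box therefore obeys

$$V(\tau)\le\epsilon'\ \Longrightarrow\ R(\tau)\le r\ \Longrightarrow\ V(\tau)\le\epsilon.$$

This proves 1). Under Assumption 1 we have $\mathcal X^{\rm box}_{\epsilon'}=\mathcal X_{\epsilon'}$, which gives 2). □

The converse statement in [1, Prop. 2] concerns one fixed decision, whose violation probability must be at most $1-(1-\beta)^{1/N}\approx\beta/N$. Proposition 2 admits any $\epsilon'<\epsilon$ and holds for all decisions simultaneously. Its first part also provides a converse for unstructured constraints, relative to the best box.

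### B. Optimality of the Sample Size

Section V-A shows that $z=2(n+\ln(4/\beta))$ is admissible in (12). The resulting sample size cannot be improved by more than a constant factor, even by methods that do not use boxes.

*Proposition 3:* Let $n\ge2$, $0<\epsilon'<\epsilon\le1/16$ and $0<\beta\le1/8$. Consider (10) with $\Delta=\mathbb R^n$ and $s_j(\delta)=\delta_j$. Suppose that a possibly randomized algorithm uses $N$ samples and that, for every $\mathbb P$ supported on $\{0,e_1,\dots,e_n\}$, it returns with probability at least $1-\beta$ a point $x\in\mathcal X_\epsilon$ with $J(x)\le J^*(\epsilon')$. Then

$$N\ge\frac{n+\ln(1/\beta)}{5000\,(\sqrt\epsilon-\sqrt{\epsilon'})^2}.$$

*Proof:* We use the hypercube and two-point methods [19, Ch. 2]. Write $d=\sqrt\epsilon-\sqrt{\epsilon'}$.

For an integer $1\le m\le n/2$, group the first $2m$ coordinates into pairs. In each pair, give one unit vector the *light* mass $p$ and the other the *heavy* mass $p^+$, where

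$$p=\frac{\epsilon'}m,\qquad p^+=p+\frac{8(\epsilon-\epsilon')}m.$$

These masses total at most $8\epsilon\le1/2$. Put the remaining mass at the origin. This defines $2^m$ distributions.

Call coordinate $j$ *covered* if $x_j=1$. The violation probability of $x$ is the total mass of the uncovered coordinates. Setting the heavy coordinates to one and all others to zero shows that $J^*(\epsilon')\le m$.

A successful output therefore covers at most $m$ coordinates. If it leaves $b$ heavy coordinates uncovered, then

$$mp+b(p^+-p)\le\epsilon,$$

so $b\le m/8$. It also covers at most $b$ light coordinates. Now guess that the first coordinate of each pair is heavy exactly when it is covered. On success, this guess is wrong for at most $2b\le m/4$ pairs.

Two distributions that differ in one pair have Hellinger affinity $\varrho=1-(\sqrt{p^+}-\sqrt p)^2$. Since $mp^+\ge\epsilon$,

$$\sqrt{p^+}-\sqrt p=\frac{8(\epsilon-\epsilon')}{\sqrt m\,(\sqrt{mp^+}+\sqrt{\epsilon'})}\le\frac{8d}{\sqrt m}.$$

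Thus $1-\varrho\le64d^2/m$. Also $\varrho\ge1-p^+\ge1/2$. By Le Cam's inequality, the total variation distance ${\rm TV}$ between the $N$-fold products satisfies

$${\rm TV}^2\le1-\varrho^{2N}\le128Nd^2/m.$$

First take $m=\lfloor n/2\rfloor\ge n/3$. Averaged over the $2^m$ distributions, the expected number of wrong guesses is at least $m(1-{\rm TV})/2$. It is also at most $m/4+3\beta m/4\le11m/32$. Hence ${\rm TV}\ge5/16$, which gives $Nd^2\ge n/4000$.

Next take $m=1$. A successful output now gives a correct guess, so

$$2\beta\ge1-{\rm TV}\ge\varrho^{2N}/2.$$

Using $\ln(1/\varrho)\le2(1-\varrho)\le128d^2$ and $\beta\le1/8$, we obtain

$$Nd^2\ge\frac{\ln(1/(4\beta))}{256}\ge\frac{\ln(1/\beta)}{768}.$$

The two lower bounds together imply the claim. □

## V. Discussion and Numerical Results

### A. Explicit Sample Complexity Bounds

For $u,w>0$, the inequality $1+y+y^2/2\le e^y$ with $y=\sqrt{2w/u}$ gives

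$$D\big(u,\ u+\sqrt{2uw}+w\big)\ge w. \tag{13}$$

The Chernoff bound gives $Q_n(z)\le e^{-D(n,z)}$ for $z\ge n$. By (13), the number

$$z_\beta=n+\sqrt{2n\ln(2/\beta)}+\ln(2/\beta)$$

satisfies $2Q_n(z_\beta)\le\beta$. A second use of (13) shows that (6) is at most $\beta$ whenever

$$N\ge\frac1\epsilon\Big(r+\sqrt{2rz_\beta}+z_\beta\Big).$$

If instead $r=\lfloor\alpha\epsilon N\rfloor$ for a given $\alpha\in(0,1)$, it suffices that $N\ge z_\beta/(\epsilon h(\alpha))$.

Finally, $z_{\beta/2}\le2(n+\ln(4/\beta))$. The sample size condition in Proposition 2 can therefore be taken to be

$$N\ge\frac{4\,(n+\ln(4/\beta))}{(\sqrt\epsilon-\sqrt{\epsilon'})^2}. \tag{14}$$

For $\epsilon'=(1-\gamma)\epsilon$, the right side is at most $16(n+\ln(4/\beta))/(\gamma^2\epsilon)$.

### B. Comparison With Other Methods

*Sampling and discarding.* Let $N\epsilon\sim\kappa n$ and $r\sim\alpha\kappa n$ with $\kappa(1-\alpha)>1$, and let $n\to\infty$ and $\epsilon\to0$. By Stirling's formula, the logarithm of the left side of (2), divided by $n$, tends to $1+\ln\kappa-\kappa h(\alpha)$. The two thresholds are thus

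$$\kappa h(\alpha)=1+\ln\kappa\quad\text{for (2)},\qquad\qquad \kappa h(\alpha)=1\quad\text{for (6)}.$$

Their ratio is unbounded as $\alpha\to1$, which is the regime of small conservatism. By Proposition 1, the second threshold is the true one.

The cascade bound of [11] has the form (2) without the leading factor. It certifies only the box produced by that cascade. Our results are specific to boxes, and we make no claim about discarding in general convex programs.

*Uniform convergence.* General relative deviation bounds for VC classes [20], [21] yield the inclusions of Proposition 2 with order $(n\ln(1/\epsilon)+\ln(1/\beta))/(\gamma^2\epsilon)$ samples. Localization and chaining reduce such logarithms for special classes [22]–[24]. The bound (14) has no logarithm of $n$, $1/\epsilon$ or $1/\gamma$. In addition, Theorem 2 and Proposition 1 identify the extremal distribution and the leading constant.

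*Calibration on separate data.* The method of [8] attains feasibility with $\lceil\ln\beta/\ln(1-\epsilon)\rceil$ samples in any dimension. Proposition 3 shows that a linear dependence on $n$ is unavoidable once the cost must also compete with $J^*(\epsilon')$.

### C. Numerical Example

The tables below evaluate the formulas and involve no simulation. The first gives the limiting value of $N\epsilon/n$ needed to discard a fraction $\alpha\epsilon$ of the samples.

| $\alpha$ | Condition (2) | Bound (6) | Ratio |
|---|---|---|---|
| 0.5 | 28.3 | 6.52 | 4.3 |
| 0.8 | 314 | 46.5 | 6.7 |
| 0.9 | 1621 | 193 | 8.4 |

The second gives the largest admissible $r$ for $\epsilon=0.01$, $\beta=10^{-6}$ and $n=2n_\delta$, using the closed form in (6).

| $n_\delta$ | $N$ | Condition (2) | Bound (6) |
|---|---|---|---|
| 10 | 20,000 | 56 | 76 |
| 50 | 50,000 | 83 | 160 |

## VI. Conclusion

The guarantee of [1] extends from the bounding box to all boxes that leave out a given number of samples. For $\epsilon<1/n$, the star distribution is exactly the worst case. For every $\epsilon>r/N$, a Poisson comparison gives a Gamma tail bound whose leading constant is optimal for large $n$ and small $\epsilon$. Under Assumption 1, a global solution is near-optimal for the chance constrained problem, with a sample size of optimal order in the range of Proposition 3.

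The exact worst case for $\epsilon\ge1/n$ remains open. For unstructured constraints, our cost guarantee is relative to the best box, which may itself be conservative.
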